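# Binary input reconstruction for linear systems: the memory needed to approach optimality

Claude

*Autonomous unpublished manuscript*

**Abstract.** The One State Algorithm decodes the binary input of a stable scalar linear system online, storing a single real number. We determine how much can be gained by storing more. Fix the pole $q\in(0,1)$ and the noise level, and assume independent equiprobable bits, white Gaussian noise and no decoding delay. To come within $\varepsilon$ of the optimal causal mean square error, a memory with
$$\exp\left((1+o(1))\,\frac{\ln^{3/2}(1/\varepsilon)}{3\sqrt{\ln(1/q)}}\right)$$
values is necessary and sufficient as $\varepsilon\to0$. No limit is placed on computation. With $n$ real registers, under a Lipschitz condition on the decision regions, the best excess error is $q^{(9/4+o(1))n^2}$. Both results extend, with exact constants, to cascades of $p$ scalar systems whose poles satisfy a Diophantine condition. The exponent $3/2$ then becomes $(2p+1)/(p+1)$.

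## 1 Introduction

We study the linear system
$$x_k=qx_{k-1}+u_k,\qquad y_k=x_k+n_k,\qquad x_0=0,\tag{1}$$
where $q\in(0,1)$, the $u_k$ are independent equiprobable bits, and $n_k$ is white Gaussian noise of variance $\sigma^2>0$. An online decoder must estimate $u_k$ as soon as it receives $y_k$. Up to a shift of the input index and a normalization of the gains, this is the model of Fosson [1].

The decoder analyzed in [1], the One State Algorithm (OSA), keeps one real number from each step to the next. It is proposed as an inexpensive replacement for the optimal causal decoder, the forward BCJR recursion [2], whose storage grows with time. The main results of [1] express the long-time Mean Square Error (MSE) of the OSA through a limit law of its state error. It is also observed there that tracking two states brings little improvement. This leaves open how closely any decoder with a given storage can approach the optimum.

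We answer this question by a lower bound on all online decoders and a matching construction. For fixed $q$ and $\sigma$, an excess MSE of $\varepsilon$ requires a number of bits of order $\ln^{3/2}(1/\varepsilon)$. We find the leading constant, which does not depend on $\sigma$. Thus no fixed number of variables, stored with precision polynomial in $\varepsilon$, is enough, although the system is one-dimensional. On the other hand, storing of the order of $\ln(1/\varepsilon)$ recent measurements with that precision takes more memory than is needed.

Lower bounds for inference with finite memory go back to Hellman and Cover [3], and a recent survey is [4]. That theory mainly treats testing and estimation of a fixed unknown distribution. In nonlinear filtering, results such as [5] exclude exact finite-dimensional filters for certain models, without giving the cost of approximation. We know of no earlier lower bound on the memory of general decoders for (1).

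Section 2 states the problem for a cascade of systems of type (1). Section 3 describes our algorithm. Section 4 contains the two theorems and their proofs, and Section 5 concludes.

### 1.1 Notation

We write $\mathrm P$ for probability and $\mathbb E$ for expectation. The symbol $|\cdot|$ denotes the maximum norm of a vector, the cardinality of a finite set, or the volume of a region. The symmetric difference of sets is $\triangle$, and $\mathbf 1=(1,\dots,1)$. Positive constants $c,C$ may change from line to line. Unless otherwise stated, they and all $o(\cdot)$ terms depend only on the poles and on $\sigma$. In particular, they never depend on time.

We use Markov's polynomial inequality: if a polynomial has degree at most $D$ in each variable, a partial derivative multiplies its supremum on a cube $[-1,1]^s$ by at most $D^2$. We also use Bézout's bound: $d$ polynomial equations of degree at most $d$ in $d$ unknowns have at most $d^d$ nondegenerate solutions.

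## 2 Problem Statement

Connect $p\ge1$ scalar systems in series, with poles $q_1,\dots,q_p\in(0,1)$, and measure the last output:
$$Y_k=s_k(U)+N_k,\qquad s_k(u)=\sum_{j=1}^k g_{k-j}u_j,\qquad \sum_{j\ge0}g_jz^j=\prod_{i=1}^p\frac1{1-q_iz}.$$
The case $p=1$ is (1). Put $\lambda_i=\ln(1/q_i)$ and $q_*=\max_iq_i$.

*Assumption 1:* the $N_k$ are independent centered Gaussian variables of variance $\sigma^2>0$.

*Assumption 2:* the $U_k$ are uniform on $\{0,1\}$, independent of each other and of the noise.

*Assumption 3:* there is $C$ such that $|\nu\cdot\lambda|\ge e^{-C|\nu|}$ for every nonzero $\nu\in\mathbb Z^p$.

**Assumption 3 always holds when $p=1$.** For $p>1$ it holds for almost all poles, by the Borel–Cantelli lemma. It also holds for multiplicatively independent rational poles, such as $1/2$ and $1/3$, because $\prod q_i^{\nu_i}$ then differs from 1 and has denominator at most $e^{C|\nu|}$.

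The assumption implies that the poles are distinct. Let $A=\operatorname{diag}(q_1,\dots,q_p)$ and $b_i=q_i^{p-1}/\prod_{l\ne i}(q_i-q_l)$, and set $g_j=0$ for $j<0$. Partial fractions give
$$g_j=b\cdot A^j\mathbf 1\qquad(j\ge1-p).\tag{2}$$
Hence $s_k(u)=b\cdot x_k(u)$, where the state $x_k(u)=\sum_{j\le k}u_jA^{k-j}\mathbf 1$ is bounded. Moreover, $q_*^j\le g_j\le Cq_*^j$ for $j\ge0$.

An *online decoder* consists of a memory set $\mathcal M$, an initial value $M_0$, and measurable rules
$$(M_k,\widehat U_k)=\varphi_k(M_{k-1},Y_k)\in\mathcal M\times\{0,1\}.$$
Let $\Lambda_k$ be the posterior log-odds of $U_k=1$ given $Y_1,\dots,Y_k$. The optimal causal decision $U_k^*$ equals 1 when $\Lambda_k>0$. For binary decisions the MSE is the error probability, so the excess MSE at time $k$ is
$$e_k=\mathrm P(\widehat U_k\ne U_k)-\mathrm P(U_k^*\ne U_k)=\mathbb E\left[\tanh(|\Lambda_k|/2);\ \widehat U_k\ne U_k^*\right].\tag{3}$$
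We define
$$\mathcal E=\limsup_{K\to\infty}\frac1K\sum_{k=1}^Ke_k,$$
and let $S(\varepsilon)$ be the least $|\mathcal M|$ among online decoders with $\mathcal E\le\varepsilon$.

At time $k$, the posterior probability of $u\in\{0,1\}^k$ is proportional to $W(u)e^{h\cdot u}$, where
$$W(u)=\exp\Big(-\frac1{2\sigma^2}\sum_{l=1}^ks_l(u)^2\Big),\qquad h_j=\frac1{\sigma^2}\sum_{l=j}^kg_{l-j}Y_l.\tag{4}$$
We call $h_1,\dots,h_k$ the *fields at time $k$*. They are an invertible linear function of the measurements. Since $g$ is nonnegative and summable, changing one bit from 0 to 1 multiplies $W$ by a factor in $[c,1]$.

**Lemma 1.** *We have $\mathbb E|h_j|\le C$. Any $d$ fields, conditioned on the others, have a density bounded by $C^d$. The density of $\Lambda_k$ is bounded by $C$.*

*Proof.* The first claim follows from the summability of $g$. Let $\mathsf T=(g_{l-j})_{l,j\le k}$, so that $\|\mathsf T^{-1}\|\le\prod(1+q_i)$. Given the input, $h$ is Gaussian with precision matrix $\sigma^2(\mathsf T^{\top}\mathsf T)^{-1}$, which has bounded norm. Conditioning on some fields replaces this matrix by a principal submatrix. This gives the density bound, which is preserved by averaging over the input. Finally, by (4), $\Lambda_k-h_k$ is a function of the other fields. ∎

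## 3 Binary Input Reconstruction

We first write the optimal decoder as a recursion on entire functions. Extend $u\in\{0,1\}^k$ by zeros, and define
$$\Psi_k(t)\ \propto\sum_{u\in\{0,1\}^k}\exp\Big(t\cdot x_k(u)+h\cdot u-\frac1{2\sigma^2}\sum_{l=1}^\infty s_l(u)^2\Big),\qquad t\in\mathbb C^p,\tag{5}$$
normalized by $\Psi_k(0)=1$. Let $\mathcal G$ be the set of these functions, for all $k\ge0$ and $h\in\mathbb R^k$. Each is the Laplace transform of a probability measure on a fixed bounded set. Therefore
$$|\Psi(t)|\le e^{C|t|}\ \text{ on }\mathbb C^p,\qquad|\nabla\ln\Psi|\le C\ \text{ on }\mathbb R^p.\tag{6}$$

Appending a 1 to $u$, instead of a 0, decreases the last term of the exponent in (5) by $\beta\cdot x_k(u)+\beta_0$, where
$$\beta=\sigma^{-2}\sum_{l\ge0}g_lA^{l+1}b,\qquad\beta_0=\frac1{2\sigma^2}\sum_{l\ge0}g_l^2.$$
For $v\in\{0,1\}$, put
$$(F_{y,v}\Psi)(t)=e^{v(\tau\cdot\mathbf 1-\beta_0)}\,\Psi(A\tau-v\beta),\qquad\tau=t+yb/\sigma^2,\tag{7}$$
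and let $F_y=F_{y,0}+F_{y,1}$. Then $\Psi_0=1$ and $\Psi_k\propto F_{Y_k}\Psi_{k-1}$.

To recover the decision, let $G$ be an auxiliary centered Gaussian vector with
$$\mathbb E_Ge^{G\cdot x}=\exp\Big(\frac1{2\sigma^2}\sum_{l\ge1}(b\cdot A^lx)^2\Big).$$
Averaging (5) over $t=G$ cancels the terms with $l>k$. Hence
$$\Lambda_k=\Lambda(\Psi_{k-1},Y_k),\qquad\Lambda(\Psi,y):=\ln\frac{\mathbb E_G(F_{y,1}\Psi)(G)}{\mathbb E_G(F_{y,0}\Psi)(G)}.\tag{8}$$

Our decoder rounds this recursion. Write $\|\Psi\|_r=\sup\{|\Psi(t)|:t\in\mathbb C^p,\ |t|\le r\}$. Fix a large integer $L$ and set $T=C_0\sqrt L$, where $C_0$ is a sufficiently large constant. Choose a maximal set $\mathcal N\subset\mathcal G$ that contains the function 1 and has pairwise $\|\cdot\|_T$-distances greater than $e^{-L}$. It is finite by (6) and Montel's theorem. The *Quantized Transform Algorithm* (QTA) has memory set $\mathcal N$ and runs as follows.

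1. Set $\widehat\Psi_0=1$.
2. For $k\ge1$, output $\widehat U_k=1$ if and only if $\Lambda(\widehat\Psi_{k-1},Y_k)>0$. Then normalize $F_{Y_k}\widehat\Psi_{k-1}$ and store a nearest element $\widehat\Psi_k$ of $\mathcal N$.

### 3.1 Similar algorithms

For $p=1$, the OSA outputs 1 when $y_k>q\widehat x_{k-1}+1/2$, and stores $\widehat x_k=q\widehat x_{k-1}+\widehat u_k$. It is a decision feedback equalizer [6]. Error probabilities and recovery times of such equalizers are bounded in [7, 8]. Optimal symbol-by-symbol detection is studied in [9], and [10] gives detectors intermediate between decision feedback and full sequence estimation. These works analyze particular receivers, whereas our lower bound covers every online decoder.

Some of our tools are classical. The law (5) is a lattice gas with exponentially decaying interactions, of Kac–Baker type, and (7) is a version of its transfer operator on analytic functions [11]. Covering analytic functions by rounding their Taylor coefficients is a method of metric entropy theory [12]. We control accumulated rounding errors through a projective metric and forgetting, as in [13], and our forgetting estimate follows the Doeblin–Fortet argument [14]. The new steps are the determinant bound of Lemma 3, its use in Lemma 4, and the entropy recursion of Lemma 5.

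## 4 Analysis of the Memory

### 4.1 Finite memory case

Set
$$V=p!\prod_{i=1}^p\lambda_i,\qquad\gamma=\frac p{2p+1}\Big(\frac{p+1}{2p}\Big)^{\frac{2p+1}{p+1}}V^{-\frac1{p+1}}.$$

**Theorem 1.** *Under Assumptions 1–3, with the poles and $\sigma$ fixed,*
$$\ln S(\varepsilon)=(\gamma+o(1))\big(\ln(1/\varepsilon)\big)^{\frac{2p+1}{p+1}}\qquad(\varepsilon\to0).$$
*The QTA attains this bound, with $e_k\le\varepsilon$ for every $k$. In particular, for system (1), with any $q\in(0,1)$ and $\sigma>0$,*
$$\ln S(\varepsilon)\sim\frac{\ln^{3/2}(1/\varepsilon)}{3\sqrt{\ln(1/q)}}.$$

The excess error is quadratic in the displacement of the decision boundary, so the relevant precision is $e^{-L}\approx\sqrt\varepsilon$. We shall see that, at this precision, the boundary has about
$$d(L)=\Big(\frac{p+1}pL\Big)^{\frac p{p+1}}V^{-\frac1{p+1}}$$
degrees of freedom. Define
$$H(L)=\int_0^Ld(l)\,\mathrm dl=\frac{p+1}{2p+1}L\,d(L)=\gamma\,(2L)^{\frac{2p+1}{p+1}}.$$
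The theorem says that $\ln S(e^{-2L})\sim H(L)$.

#### 4.1.1 The optimal decision boundary

Fix a time $k$ and put $m=k-p-1$. We call $Y_1,\dots,Y_m$ the *past*. For $0\le j<m$, let $f_j$ be the field of $u_{m-j}$ at time $m$, and put $z_j=e^{f_j}$. We describe the remaining $p+1$ measurements by the coordinates
$$t=\sigma^{-2}\sum_{r=1}^{p+1}Y_{m+r}A^rb,\qquad\xi=\sigma^{-2}Y_k.$$
This change of variables is invertible, because $Ab,\dots,A^pb$ are linearly independent. By (2), the fields at time $k$ satisfy
$$h\cdot u=\sum_{j=0}^{m-1}f_ju_{m-j}+t\cdot\omega(u)+\xi u_k,\qquad\omega(u)=\sum_{j<k}u_jA^{m-j}\mathbf 1.$$
The vectors $\omega(u)$ are uniformly bounded.

For $u\in\{0,1\}^{k-1}$, compute $W(u)$ and $s_k(u)$ with $u_k=0$. Setting $u_k=1$ multiplies $W(u)$ by
$$\chi(u)=\exp\big(-(2s_k(u)+1)/(2\sigma^2)\big)\in[c,1].$$
For $v\in\{0,1\}$, define
$$Z_v(t)=\sum_{u\in\{0,1\}^{k-1}}\chi(u)^v\,W(u)\,e^{t\cdot\omega(u)}\prod_{j=0}^{m-1}z_j^{u_{m-j}}.$$
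Then
$$\Lambda_k=\xi-\Theta(t),\qquad\Theta=\ln(Z_0/Z_1).\tag{9}$$
The function $\Theta$ is determined by the past, and takes values in a fixed interval $[0,C_\Theta]$.

Let $\Omega=[-1,1]^p\times[0,C_\Theta]$ and $\Gamma^*=\{(t,\xi)\in\Omega:\xi>\Theta(t)\}$. For a given decoder, let $\Gamma(M_m)\subset\Omega$ be the set where $\widehat U_k=1$. This set depends on the past only through $M_m$.

Given any past, the density of $(t,\xi)$ is at least $c$ on $\Omega$. The part of $\Omega$ where $|\xi-\Theta(t)|\le\delta$ has volume at most $2^{p+1}\delta$. So, on at least half of any set $\Gamma'\subset\Omega$, we have $|\Lambda_k|\ge c|\Gamma'|$. By (3),
$$e_k\ge c\,\mathbb E\,|\Gamma(M_m)\triangle\Gamma^*|^2.\tag{10}$$
We shall show that a single region can approximate $\Gamma^*$ for very few pasts.

#### 4.1.2 Two determinants

List the multi-indices $\alpha_1,\alpha_2,\dots\in\mathbb Z_{\ge0}^p$ so that $\ell_a=\alpha_a\cdot\lambda$ increases, and put $\mu_a=e^{-\ell_a}$. Counting lattice points in a simplex gives $\ell_a\sim(Va)^{1/p}$. Hence
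$$\Sigma_d:=\sum_{a=1}^d(d-a)\ell_a\sim\frac{p^2}{(p+1)(2p+1)}V^{1/p}d^{2+1/p}.\tag{11}$$

**Lemma 2.** *There is $C_1$ such that, whenever $|\epsilon_{aj}|\le e^{-C_1d}$,*
$$\Big|\det\big(\mu_a^j(1+\epsilon_{aj})\big)_{1\le a\le d,\ 0\le j<d}\Big|\ge e^{-\Sigma_d-Cd^2}.$$

*Proof.* Fix $a\le d$. At most $Cd^{1-1/p}$ indices $i\le d$ satisfy $0<|\ell_i-\ell_a|\le1$. By Assumption 3, each of these differences is at least $\exp(-Cd^{1/p})$. Therefore
$$\prod_{i\le d,\ i\ne a}\big(1-e^{-|\ell_i-\ell_a|}\big)\ge e^{-Cd}.\tag{12}$$
Vandermonde's formula now gives the claim for the unperturbed matrix $\mathsf M=(\mu_a^j)$.

Put $\pi_j=\prod_{i\le d-1-j}\mu_i$ and
$$\varrho_a=\prod_{i\le d,\ i\ne a}\max(\mu_a,\mu_i)=\prod_{i\le d-1}\max(\mu_a,\mu_i).$$
Then $\mu_a^j\pi_j\le\varrho_a$. The entry $(\mathsf M^{-1})_{ja}$ is the coefficient of $x^j$ in $\prod_{i\ne a}(x-\mu_i)/(\mu_a-\mu_i)$. By (12), its modulus is at most $e^{Cd}\pi_j/\varrho_a$. Thus $\mathsf E=(\mu_a^j\epsilon_{aj})$ satisfies
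$$|(\mathsf M^{-1}\mathsf E)_{jj'}|\le d\,e^{(C-C_1)d}\,\pi_j/\pi_{j'}.$$
A diagonal similarity removes the factor $\pi_j/\pi_{j'}$. For large $C_1$, the spectral radius of $\mathsf M^{-1}\mathsf E$ is therefore at most $1/2$, and $|\det(\mathsf M+\mathsf E)|\ge2^{-d}|\det\mathsf M|$. ∎

Let $d$ be large, and set
$$j_0=\lceil\sqrt d\rceil,\qquad\mathcal J=\{j_0,\dots,j_0+d-1\},\qquad w=C_2d,$$
where $C_2$ is a sufficiently large integer constant. Suppose $m\ge w$. Fix positive values of the $z_j$ with $j\ge w$, and regard $z=(z_0,\dots,z_{w-1})$ as variables. The functions $Z_v(z;t)$ are affine in each of them. Divide both by the same constant so that $Z_0(0;0)=1$, and define
$$Q_j=Z_1\frac{\partial Z_0}{\partial z_j}-Z_0\frac{\partial Z_1}{\partial z_j},\qquad\text{so that}\qquad\frac{\partial\Theta}{\partial f_j}=\frac{z_jQ_j}{Z_0Z_1}.\tag{13}$$
We first estimate a determinant of the $Q_j$ at $z=0$. Lemma 4 will transfer the estimate to typical $z$.

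**Lemma 3.** *There are points $t^1,\dots,t^d\in[-1,1]^p$, depending on $(z_j)_{j\ge w}$, such that*
$$\Big|\det\big(Q_j(0;t^a)\big)_{a\le d,\ j\in\mathcal J}\Big|\ge\exp\big(-\Sigma_d-o(d^{2+1/p})\big).$$
*The error term is uniform in $m$ and $(z_j)_{j\ge w}$.*

*Proof.* Expand $Q_j(0;t)$ as a sum over pairs of words $(u,u')$. Among the positions $m-w+1,\dots,m$, the word $u$ has a single 1, at $m-j$, and $u'$ has none. The term of such a pair is
$$\big(\chi(u')-\chi(u)\big)\,W(u)W(u')\prod_{i\ge w}z_i^{u_{m-i}+u'_{m-i}}\ e^{t\cdot\zeta},\qquad\zeta=\omega(u)+\omega(u').$$
We call $\zeta$ its frequency. By the normalization and the monotonicity of $W$, the absolute values of the coefficients sum to at most $C$.

Call a pair *principal* if both words vanish at the positions $m+1,\dots,m+p$. Since $j\le2d$, a principal pair satisfies
$$s_k(u)-s_k(u')\ge g_{j+p+1}-\sum_{i\ge w}g_i\ge cq_*^{2d}.$$
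The principal coefficients are therefore positive. Inserting the single 1 changes $W$ by a bounded factor, so their sum is at least $e^{-Cd}$. Their frequencies have coordinates
$$\zeta_i=q_i^j\big(1+O(q_*^{w-2d})\big),\qquad i=1,\dots,p.\tag{14}$$

Every other frequency is within $Cq_*^{j_0}$ of a point $\sum_{r=1}^pv_rA^{-r}\mathbf 1$ with $0\ne v\in\{0,1,2\}^p$. These finitely many points are nonzero. Fix a real polynomial $\Pi$ that vanishes at all of them and has $\Pi(0)=1$. Then $\Pi\ge1/2$ at the principal frequencies, and $|\Pi|\le Cq_*^{j_0}$ at the others.

Let $R=\lceil C_3d^{1/2+1/p}\rceil$, and consider the functionals
$$\mathcal D_a\psi=\big(\Pi(\partial_t)^R\,\partial_t^{\alpha_a}\psi\big)(0),\qquad a=1,\dots,d.$$
They send $e^{t\cdot\zeta}$ to $\Pi(\zeta)^R\zeta^{\alpha_a}$. Let $\kappa_j\ge2^{-R}e^{-Cd}$ be the sum of the principal coefficients of $Q_j$, each multiplied by $\Pi(\zeta)^R$. We have $|\alpha_a|\le Cd^{1/p}$ and $\mu_a^j\ge\exp(-Cd^{1+1/p})$. Using (14), we obtain
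$$\mathcal D_aQ_j(0;\cdot)=\kappa_j\mu_a^j(1+\epsilon_{aj}),\qquad|\epsilon_{aj}|\le Cd\,q_*^{w-2d}+e^{Cd^{1+1/p}}\big(Cq_*^{j_0}\big)^R.$$
For large $C_2$ and $C_3$, this error is below $e^{-C_1d}$. Factor $\kappa_j$ out of each column and $\mu_a^{j_0}$ out of each row. Lemma 2 gives
$$|\det(\mathcal D_aQ_j)|\ge\exp\big(-\Sigma_d-Cd^2-Cd^{3/2+1/p}\big).\tag{15}$$

It remains to replace derivatives by point values. Let $\widetilde Q_j$ be the Taylor polynomial of $Q_j(0;\cdot)$ of degree $d^4$. This truncation leaves $\mathcal D_aQ_j$ unchanged. Since the frequencies are bounded, its error on $[-1,1]^p$ is at most $e^{-d^4}$.

Apply $\mathcal D_a$ in the variable $t^a$, for every $a$, to the polynomial $\det(\widetilde Q_j(t^a))$. The result is the determinant in (15). By Markov's polynomial inequality,
$$|\det(\mathcal D_aQ_j)|\le d^{CRd}\sup_{t^1,\dots,t^d\in[-1,1]^p}|\det(\widetilde Q_j(t^a))|.$$
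Here $Rd\ln d=o(d^{2+1/p})$. Removing the truncation changes the determinant by at most $d!\,C^de^{-d^4}$, which is negligible because $\Sigma_d=O(d^3)$. ∎

#### 4.1.3 Proof of Theorem 1: the lower bound

**Lemma 4.** *For large $L$ and every $k\ge C\,d(L)$, there is an event $\mathcal A$, determined by the past, with $\mathrm P(\mathcal A)\ge1/2$ and*
$$\sup_{\Gamma\subset\Omega}\mathrm P\big(\mathcal A\cap\{|\Gamma\triangle\Gamma^*|\le e^{-L}\}\big)\le e^{-(1-o(1))H(L)}.$$

*Proof.* Take $d=\lfloor d(L)\rfloor$ and the points $t^a$ of Lemma 3. At the cost of a factor 2, we may take the first suitable rational points in a fixed enumeration, which makes the choice measurable. The polynomial $\Xi(z)=\det(Q_j(z;t^a))$ has degree at most $2d$ in each variable.

*Step 1: the Jacobian is typically large.* Write $\ln^-x=\max(-\ln x,0)$. If $f$ has density at most $C$ and $\zeta$ is a nonzero complex number, then
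$$\mathbb E\ln^-|1-e^f/\zeta|\le C\int_{\mathbb R}\ln^-|1-e^s|\,\mathrm ds\le C.$$
Change the variables $z_0,\dots,z_{w-1}$ from 0 to their actual values, one at a time. The change of $z_j$ multiplies $\Xi$ by at most $2d$ factors $1-z_j/\zeta$, where the roots $\zeta$ depend only on the other fields. By Lemma 1,
$$\mathbb E\ln^-|\Xi(z)/\Xi(0)|\le Cdw.$$
So there is an event $\mathcal A$ of probability at least $1/2$ on which
$$|\Xi(z)|\ge e^{-Cd^2}|\Xi(0)|\qquad\text{and}\qquad\sum_{j<w}|f_j|\le Cd.$$
On $\mathcal A$ we also have $Z_v(z;t^a)\le C\prod_{j<w}(1+z_j)\le e^{Cd}$. By (13), the map
$$(f_j)_{j\in\mathcal J}\longmapsto\big(\Theta(t^1),\dots,\Theta(t^d)\big)\tag{16}$$
has a Jacobian of modulus at least $\exp(-\Sigma_d-o(d^{2+1/p}))$ on $\mathcal A$.

*Step 2: close regions have close boundaries.* Fix $\Gamma$. If two pasts both satisfy $|\Gamma\triangle\Gamma^*|\le e^{-L}$, their functions $\Theta,\Theta'$ are within $2e^{-L}$ in $L^1([-1,1]^p)$.

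Each $Z_v$ is a positive combination of exponentials with bounded frequencies. Hence $\Theta$ and $\Theta'$ extend to uniformly bounded holomorphic functions on a fixed strip $|\operatorname{Im}t|<c$. On the cube, $\Theta-\Theta'$ is therefore within $e^{-L}$ of a polynomial of degree at most $CL$. By Markov's polynomial inequality, the modulus of this polynomial is at least half its maximum on a set of volume $cL^{-2p}$. It follows that
$$\sup_{[-1,1]^p}|\Theta-\Theta'|\le CL^{2p}e^{-L}.$$

*Step 3: change of variables.* Condition on the fields $f_j$ with $j\notin\mathcal J$. This fixes the points $t^a$. By Step 2, the map (16) sends the event in the lemma into a cube of side $CL^{2p}e^{-L}$.

A point $\theta$ has at most $d^d$ nondegenerate preimages, since these solve the polynomial equations $Z_0(z;t^a)=e^{\theta_a}Z_1(z;t^a)$. The area formula and Lemma 1 bound the probability by
$$C^d\,d^d\,\big(CL^{2p}e^{-L}\big)^d\exp\big(\Sigma_d+o(d^{2+1/p})\big).$$
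By (11), $\Sigma_d\sim\frac p{2p+1}dL$. Hence $dL-\Sigma_d\sim H(L)$. ∎

Now take a decoder with $\mathcal E\le\varepsilon$. There are arbitrarily large $k$ with $e_k\le2\varepsilon$. For such $k$, (10) gives
$$\mathrm P\big(|\Gamma(M_m)\triangle\Gamma^*|\le C\sqrt\varepsilon\big)\ge3/4.\tag{17}$$
Put $e^{-L}=C\sqrt\varepsilon$, intersect with $\mathcal A$, and sum over the values of $M_m$. Lemma 4 yields
$$\tfrac14\le|\mathcal M|\,e^{-(1-o(1))H(L)},$$
which is the lower bound of Theorem 1. ∎

The argument concerns a single time $k$, and it allows $M_m$ to be any function of the past. It also covers randomized decoders, by fixing a value of the independent random seed for which $e_k\le2\varepsilon$.

#### 4.1.4 Proof of Theorem 1: the upper bound

Let $\mathcal H_r(l)$ be the logarithm of the least number of sets of $\|\cdot\|_r$-diameter at most $e^{-l}$ that cover $\mathcal G$. Then $\ln|\mathcal N|\le\mathcal H_T(L)$.

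**Lemma 5.** *For $T=C_0\sqrt L$, uniformly in $0\le l\le L$,*
$$\mathcal H_T(l)\le H(l)+o(H(L)).$$

*Proof.* Separate the last bit in (5), keeping the other fields as they are. This writes every element of $\mathcal G$ in the form
$$(J_a\Phi)(t)=\big(1-a\Phi(-\beta)\big)\Phi(At)+a\,e^{t\cdot\mathbf 1}\Phi(At-\beta),$$
with $\Phi\in\mathcal G$ and $0\le a\le1/\Phi(-\beta)\le C$.

Fix $\eta\in(0,1)$. In this proof, constants may depend on $\eta$. Put $\lambda'=(1-\eta)\lambda$ and $V'=(1-\eta)^pV$. Choose $r_0\ge1$ so that $q_ire^{\lambda_i'}+|\beta_i|\le r$ for all $i$ and all $r\ge r_0$. On the enlarged polydisc $|t_i|\le re^{\lambda_i'}$, we then have
$$|J_a\Phi-J_{a'}\Phi'|\le e^{Cr}\big(\|\Phi-\Phi'\|_r+|a-a'|\big).$$
Dividing the range of $a$ into intervals of length $e^{-l}$ gives the following fact.

$(*)$ The class $\mathcal G$ is covered by $\exp(\mathcal H_r(l)+l+C)$ sets, each of diameter at most $e^{Cr-l}$ on the enlarged polydisc.

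We first take $r=r_0$ and exchange the larger domain for a finer precision. Write $\Psi(t)=\sum_\alpha\psi_\alpha(t/r_0)^\alpha$, with real coefficients $\psi_\alpha$. By Cauchy's estimate, on each set of $(*)$ the coefficient $\psi_\alpha$ ranges over an interval of length $Ce^{-l-\alpha\cdot\lambda'}$.

For large $l$, define $s$ by
$$l=\frac{p\,s^{p+1}}{(p+1)V'}.$$
Whenever $\alpha\cdot\lambda'\le s$, divide the interval of $\psi_\alpha$ into $\lceil e^{s-\alpha\cdot\lambda'}\rceil$ equal parts. The resulting subsets have $\|\cdot\|_{r_0}$-diameter at most
$$Ce^{-l}\sum_\alpha\min\big(e^{-s},e^{-\alpha\cdot\lambda'}\big)\le Cs^pe^{-l-s}.$$
The logarithm of their number, within one set of $(*)$, is at most
$$\sum_{\alpha\cdot\lambda'\le s}(s-\alpha\cdot\lambda'+1)\sim\frac{s^{p+1}}{(p+1)V'}.$$
Adding the term $l+C$ from $(*)$, we obtain
$$\mathcal H_{r_0}(l+s-C\ln s)\le\mathcal H_{r_0}(l)+(1+o(1))\frac{s^{p+1}}{V'}.$$
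The step has length $(1+o(1))s=o(l)$. The increment per unit length is at most $(1+o(1))s^p/V'$, and $s^p/V'=(V/V')^{1/(p+1)}d(l)$. Iterating from a fixed large value of $l$, and using monotonicity between the steps, we get
$$\mathcal H_{r_0}(l)\le\big((V/V')^{1/(p+1)}+o(1)\big)H(l)\qquad(l\to\infty).$$

To pass from $r_0$ to $T$, apply $(*)$ a further $O(\ln T)$ times, with geometrically increasing radii. These radii sum to $O(T)$. Thus, for $l\le L$,
$$\mathcal H_T(l)\le\mathcal H_{r_0}(l+CT)+O(L\ln L).$$
Since $T=o(L)$, $L\ln L=o(H(L))$, and $\eta$ is arbitrary, the lemma follows. ∎

We now control the rounding errors. Let $\operatorname{osc}(\Psi,\Phi)$ be the maximum minus the minimum of $\ln(\Psi/\Phi)$ on $[-T,T]^p$. This quantity satisfies the triangle inequality and is unaffected by normalization.

There is $\kappa>0$, independent of $C_0$, such that for large $T$ and $|y|\le\kappa T$ both maps $t\mapsto A\tau-v\beta$ in (7) send this cube into itself. For such $y$ and for $\Psi,\Phi\in\mathcal G$,
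$$\begin{aligned}\operatorname{osc}(\Psi,\Phi)&\le e^{CT}\|\Psi-\Phi\|_T,\\ \operatorname{osc}(F_y\Psi,F_y\Phi)&\le\operatorname{osc}(\Psi,\Phi),\\ |\Lambda(\Psi,y)-\Lambda(\Phi,y)|&\le\operatorname{osc}(\Psi,\Phi)+e^{-L}.\end{aligned}\tag{18}$$
The first bound follows from (6), and the second from the positivity of the weights in (7). For the third, restrict the expectations in (8) to $|G|\le T$ and use positivity again. By (6), the restriction makes a relative error of at most $e^{CT-cT^2}$, which is below $e^{-2L}$ when $C_0$ is large.

**Lemma 6.** *Start the exact recursion from two elements of $\mathcal G$ and apply the same $N^2$ measurements, where $N\ge1$ is an integer. The resulting functions satisfy $\operatorname{osc}\le CTe^{-cN}$, whatever the measurements.*

*Proof.* Let $D=1+\sum_{j\ge0}|A^j\beta|$. For the ratio $\rho=\Psi/\Phi$, put
$$\delta=\sup\{\rho(t)/\rho(t')-1:\ t,t'\in\mathbb R^p,\ |t-t'|\le D\}.$$
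By (6), $\delta\le C$. After $N$ steps, the ratio is
$$\sum_{v\in\{0,1\}^N}P_t(v)\,\rho\Big(A^Nt+t_0-\sum_{j=1}^Nv_jA^{j-1}\beta\Big),\qquad P_t(v)=\frac{(F_{y_N,v_N}\cdots F_{y_1,v_1}\Phi)(t)}{(F_{y_N}\cdots F_{y_1}\Phi)(t)},$$
where $t_0$ depends only on the measurements.

The numerator and denominator of $P_t(v)$ are Laplace transforms of positive measures on the bounded state set. Hence $P_t\ge cP_{t'}$ for $|t-t'|\le D$, and these two laws have total variation distance at most $1-c$. For fixed $t$, the arguments of $\rho$ are within $D$ of each other. Replacing $A^Nt$ by $A^Nt'$ changes $\ln\rho$ by at most $Cq_*^N$.

The new value of $\delta$ is therefore at most $(1-c)\delta+Cq_*^N$. After $N$ such blocks, $\delta\le Ce^{-cN}$. Any two points of the cube are joined by $O(T)$ segments of length at most $D$, which gives the claim. ∎

Take $N=\lceil CL\rceil$, so that the bound in Lemma 6 is at most $e^{-L}$. Fix $k\ge1$ and let $k_0=\max(0,k-1-N^2)$. For large $C_0$, all of $|Y_{k_0+1}|,\dots,|Y_k|$ are at most $\kappa T$, except with probability $e^{-2L}$.

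On this event, compare the QTA with the exact recursion started from $\widehat\Psi_{k_0}$. By (18), each rounding adds at most $e^{CT-L}$ to the oscillation between them. That exact recursion is in turn within $e^{-L}$ of $\Psi_{k-1}$ in oscillation, by Lemma 6, or coincides with it if $k_0=0$. Therefore
$$|\Lambda(\widehat\Psi_{k-1},Y_k)-\Lambda_k|\le\delta_L:=N^2e^{CT-L}+2e^{-L}=e^{-(1-o(1))L}.$$
The two decisions can then differ only if $|\Lambda_k|\le\delta_L$. By (3) and Lemma 1,
$$e_k\le C\delta_L^2+e^{-2L}=e^{-(2-o(1))L}\qquad\text{for every }k.\tag{19}$$
Lemma 5 gives $\ln|\mathcal N|\le(1+o(1))H(L)$. A suitable choice $L\sim\frac12\ln(1/\varepsilon)$ completes the proof of Theorem 1. ∎

### 4.2 Real registers case

In [1], storage is counted in real numbers. Some regularity is needed for this count to be meaningful, because the digits of one real number can encode the entire past.

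We say that a decoder has *$n$ registers* if $\mathcal M\subset[0,1]^n$. For a memory value $M$ at a given time, consider the set of vectors of $p+1$ further measurements for which the last output is 1. The decoder is *$B$-regular*, with $B\ge1$, if at every time the sets associated with $M$ and $M'$ have a symmetric difference of standard Gaussian measure at most $B|M-M'|$.

The update rule may be discontinuous. In particular, the OSA is regular with the single register $(1-q)\widehat x_k$, since its decision thresholds are affine in $\widehat x_k$.

**Theorem 2.** *Under Assumptions 1–3, with the poles and $\sigma$ fixed, the following hold.*

*(a) Every regular decoder with finitely many registers has $\mathcal E>0$.*

*(b) If $\ln B_n=o(n^{1+1/p})$, every $B_n$-regular decoder with $n$ registers satisfies*
$$\mathcal E\ge\exp\Big(-(1+o(1))\Big(\frac n{2\gamma}\Big)^{1+1/p}\Big)\qquad(n\to\infty),$$
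*where the $o(1)$ term may depend on the sequence $B_n$.*

*(c) For some such sequence $B_n$, there are decoders that attain this bound.*

*For system (1), the bound is $q^{(9/4+o(1))n^2}$.*

#### 4.2.1 Proof of Theorem 2

Suppose that a $B$-regular decoder has $\mathcal E\le\varepsilon$. Divide $[0,1]^n$ into at most $(2B/\sqrt\varepsilon)^n$ cubes of side at most $\sqrt\varepsilon/B$. Choose a representative memory value in each cube that meets $\mathcal M$.

On $\Omega$, volume is bounded by a constant times the Gaussian measure of the corresponding measurements. So replacing $M_m$ by its representative changes $\Gamma(M_m)$ by a set of volume at most $C\sqrt\varepsilon$, and (17) still holds with a larger constant. Lemma 4 gives
$$n\Big(\ln(2B)+\frac12\ln\frac1\varepsilon\Big)\ge(\gamma-o(1))\Big(\ln\frac1\varepsilon\Big)^{\frac{2p+1}{p+1}},$$
where $o(1)$ tends to zero with $\varepsilon$, uniformly in $n$ and $B$. For fixed $n$ and $B$, this fails when $\varepsilon$ is small, which proves (a). Under the hypothesis of (b), it fails for large $n$ when $\ln(1/\varepsilon)=(1+\eta)(n/2\gamma)^{1+1/p}$, for any fixed $\eta>0$. This proves (b).

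For (c), take the QTA with $L=\lfloor\frac12(n/2\gamma)^{1+1/p}\rfloor$, so that $H(L)\sim nL$ and $n=o(L)$. By (19), it has the required excess error. It remains to place $\mathcal N$ in $[0,1]^n$ so that the decoder is $e^{o(L)}$-regular.

Let $\Psi\ne\Phi$ belong to $\mathcal N$, so that $\|\Psi-\Phi\|_T>e^{-L}$. Run the QTA from each of them for $p+1$ steps. Outside a set of measurements of Gaussian measure $e^{-2L}$, (18) shows that both final log-odds are within $e^{CT}\|\Psi-\Phi\|_T$ of the exact log-odds started from $\Psi$. The function $\Psi$ arises from some past, so the exact log-odds has the form (9), and has a bounded density under the Gaussian measure. The two decision sets therefore differ by a set of measure at most $e^{o(L)}\|\Psi-\Phi\|_T$. It is thus enough to find $\iota:\mathcal N\to[0,1]^n$ with
$$\|\Psi-\Phi\|_T\le e^{o(L)}|\iota(\Psi)-\iota(\Phi)|.\tag{20}$$

For $l=0,\dots,L$, take a maximal subset $\mathcal N_l$ of $\mathcal G$ with pairwise distances greater than $e^{-l}$, choosing $\mathcal N_L=\mathcal N$. By Lemma 5 and the convexity of $H$,
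$$\ln|\mathcal N_l|\le nl+o(nL).$$
For $l\ge1$, assign to each element of $\mathcal N_l$ a nearest element of $\mathcal N_{l-1}$ as its parent. Say that $\Psi,\Phi\in\mathcal N$ *split at level $l$* if $l$ is the smallest level at which their ancestors differ. In that case $\|\Psi-\Phi\|_T\le e^{CT-l}$.

Order $\mathcal N$ so that the descendants of every node are consecutive. Place its elements on the line in this order, starting at 0, and leave a gap $1/((L+1)|\mathcal N_l|)$ between neighbors that split at level $l$. There are fewer than $|\mathcal N_l|$ such gaps, so all positions lie in $[0,1)$. Any two elements that split at level $l$ are at distance at least $\exp(-nl-o(nL))$.

Write each position in base $2^n$ and distribute its digits cyclically among $n$ coordinates. Double every digit and read each coordinate in base $2^{n+1}$. This defines $\iota$. If two positions share exactly $j$ complete rounds of $n$ digits, their distance is at most $2^{-n^2j}$, and their images are at distance at least $2^{-(n+1)(j+1)}$. For a pair that splits at level $l$, the first bound gives $nj\ln2\le l+o(L)$. The second then gives
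$$|\iota(\Psi)-\iota(\Phi)|\ge e^{-l-o(L)}.$$
This proves (20), and hence (c). ∎

## 5 Conclusion

We have determined, to leading order in the exponent, the trade-off between memory and excess MSE for online decoding of the scalar system of [1], at every fixed pole in $(0,1)$ and every fixed positive noise level. No regular decoder with finitely many real registers is optimal. With $n$ registers and regularity constant $e^{o(n^2)}$, the best excess error is $q^{(9/4+o(1))n^2}$. For cascades satisfying Assumption 3, the memory exponent increases with the order of the system.

The results are asymptotic, and their lower-order terms depend on the noise level. The QTA is optimal in storage, but we make no claim about its running time. It remains open whether an efficient algorithm attains the same constant, and what the exact law is for systems with zeros or with multiplicatively dependent poles.

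## References

[1] S. M. Fosson, Binary input reconstruction for linear systems: a performance analysis, arXiv:2012.01339.

[2] L. Bahl, J. Cocke, F. Jelinek, J. Raviv, Optimal decoding of linear codes for minimizing symbol error rate, *IEEE Trans. Inf. Theory* 20 (1974).

[3] M. E. Hellman, T. M. Cover, Learning with finite memory, *Ann. Math. Statist.* 41 (1970).

[4] T. Berg, O. Ordentlich, O. Shayevitz, Statistical inference with limited memory: a survey, arXiv:2312.15225.

[5] M. Chaleyat-Maurel, D. Michel, Des résultats de non existence de filtre de dimension finie, *Stochastics* 13 (1984).

[6] M. E. Austin, Decision-feedback equalization for digital communication over dispersive channels, MIT Research Laboratory of Electronics, Technical Report 461, 1967.

[7] R. A. Kennedy, B. D. O. Anderson, R. R. Bitmead, Tight bounds on the error probabilities of decision feedback equalizers, *IEEE Trans. Commun.* 35 (1987).

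[8] R. A. Kennedy, B. D. O. Anderson, R. R. Bitmead, Channels leading to rapid error recovery for decision feedback equalizers, *IEEE Trans. Commun.* 37 (1989).

[9] J. F. Hayes, T. M. Cover, J. B. Riera, Optimal sequence detection and optimal symbol-by-symbol detection: similar algorithms, *IEEE Trans. Commun.* 30 (1982).

[10] A. Duel-Hallen, C. Heegard, Delayed decision-feedback sequence estimation, *IEEE Trans. Commun.* 37 (1989).

[11] D. H. Mayer, *The Ruelle–Araki Transfer Operator in Classical Statistical Mechanics*, Lecture Notes in Physics 123, Springer, 1980.

[12] A. N. Kolmogorov, V. M. Tikhomirov, ε-entropy and ε-capacity of sets in function spaces, *Uspekhi Mat. Nauk* 14 (1959).

[13] F. Le Gland, N. Oudjane, Stability and uniform approximation of nonlinear filters using the Hilbert metric and application to particle filters, *Ann. Appl. Probab.* 14 (2004).

[14] W. Doeblin, R. Fortet, Sur des chaînes à liaisons complètes, *Bull. Soc. Math. France* 65 (1937).
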